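# ROC curve analysis with non-ignorable missing disease status: an additive verification model with unknown links and no instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies receiver operating characteristic (ROC) curve analysis when verification depends on the unobserved disease status. The verification probabilities of healthy and diseased individuals are taken to be unknown monotone functions of one unknown additive score in at least three continuous variables. No instrumental variable or disease model is assumed. Under smoothness and a rank condition on the observed distribution, we show that at most three mechanisms, and hence at most three ROC curves, agree with the data, apart from an explicit projective case. Three mechanisms can occur. The mechanism is unique unless the observed probabilities are locally functions of two additive scores. When the disease model among verified individuals is also additive with an unknown link, we classify the failures of uniqueness. For the logistic models of Hu, Yu and Li (2024), with every variable affecting verification, we determine exactly when identification survives the removal of the parametric forms. Under uniqueness, nondegeneracy, strictly monotone effects on verification and further smoothness, we construct root-$n$ consistent, asymptotically normal and semiparametrically efficient estimators of the ROC curve and the area under it.

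## 1 Introduction

Let $F_0$ and $F_1$ be the distribution functions of a biomarker in the healthy and diseased populations. Its accuracy is described by the ROC curve and the area under the curve (AUC),

$$ROC(p)=1-F_1\{F_0^{-1}(1-p)\},\qquad AUC=\int_0^1ROC(p)\,dp .$$

In many studies only some individuals receive the gold standard test. Corrections are well developed when the disease status is missing at random (MAR); see Begg and Greenes (1983) and Alonzo and Pepe (2005). Often, however, verification depends on unrecorded signs of disease, and the missingness is non-ignorable.

For this situation, Rotnitzky et al. (2006) fixed the degree of non-ignorability and varied it in a sensitivity analysis. Liu and Zhou (2010) estimated it from logistic disease and verification models. Yu et al. (2018) placed the disease model on the verified individuals, where it can be checked, and used an instrumental variable. Hu, Yu and Li (2024) proved that the instrument can be dropped from this framework.

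Their result leaves three questions open. First, it compares a linear verification predictor with a nonlinear term produced by the logistic links. Is the ROC curve identified only because these forms were imposed? Second, the ROC curve is invariant under increasing transformations of the biomarker, whereas the models are not. Can it be identified under assumptions with the same invariance? Third, is root-$n$ inference still possible without the parametric forms?

Related work on missing data relaxes some of the assumptions.

- Shao and Wang (2016) and Li et al. (2023) allow flexible mechanisms but use an instrument, also called a shadow variable.
- Morikawa and Kim (2021) need neither an instrument nor an outcome model, but their mechanism is parametric.
- Miao et al. (2016) work without an instrument under parametric outcome laws.
- Zhao et al. (2021) search for an instrument among linear combinations of the covariates, with a semiparametric propensity.
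- Escanciano et al. (2016) and Kim and Lee (2025) avoid exclusion restrictions in selection models by combining a linear outcome index with nonlinear selection.

We assume only that verification is additive on some unknown scale. Horowitz (2001) studied such models for fully observed data. Here the verification probability given disease status is itself unobserved.

We make three contributions, all for at least three continuous variables, the biomarker included.

1. With no disease model, and under a rank condition on the observed distribution, at most three mechanisms fit the data outside a projective case. There is only one unless the observed probabilities have a special two-score form (Theorem 1).
2. With an additive disease model, we classify the exceptions to uniqueness (Theorem 2). Suppose the logistic models of Hu, Yu and Li hold and every variable affects verification. Then their mechanism is unique in our class exactly when the disease coefficient vector has at least two nonzero entries and is not proportional to the verification coefficient vector (Theorem 3).
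3. Under uniqueness, nondegeneracy and further regularity conditions, we estimate the ROC curve and AUC efficiently at the root-$n$ rate, again with no disease model (Theorem 4).

Section 2 presents the model, its identifiability and the estimators. Section 3 gives the asymptotic properties, and Section 4 concludes. The regularity conditions are in the Appendix, and the proofs are in the supplementary material that follows it.

## 2 Proposed method

### 2.1 Model setup

Let $Y\in\{0,1\}$ be the disease status, which is observed when the verification indicator $R$ equals 1. Collect the biomarker $X$ and covariates $V$ in $W=(X,V^T)^T$, with values in $\mathcal W=[0,1]^d$, $d\ge3$. A function on $\mathcal W$ is *additive* if it is a sum of functions of single coordinates. The verification model is

$$P(R=1\mid Y=0,w)=\frac1{1+a\{S(w)\}},\qquad P(R=1\mid Y=1,w)=\frac1{1+b\{S(w)\}},\qquad S(w)=\sum_{j=1}^ds_j(w_j).\tag{1}$$

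The $s_j$ are unknown continuous functions. The odds $a$ and $b$ are unknown, positive, continuous and strictly increasing. We call $S$ the *score*. A *mechanism* is the pair of functions $(a(S),b(S))$ on $\mathcal W$, so different parametrizations of one pair count once.

The logistic verification model has $S$ linear, $a(s)=e^s$ and $b(s)=e^{s+\beta}$. MAR corresponds to $a=b$. Model (1) is unchanged by continuous, strictly monotone transformations of the individual variables.

The model also has an ordinal meaning. Suppose that $P(R=1\mid y,w)\in(0,1)$ is continuous and depends on at least three coordinates. By the additive representation theorem of Debreu (1960), (1) holds exactly when there are no reversals. That is, whether a given change in a subset of the variables raises, lowers or preserves the chance of verification depends neither on the other variables nor on $y$.

The data determine the law of $W$ and

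$$q(w)=(q_1,q_2,q_3)^T=\big(P(R=1,Y=0\mid w),\;P(R=1,Y=1\mid w),\;P(R=0\mid w)\big)^T .$$

Put $h=q_2/q_1$, $g=q_3/q_1$ and $\eta=(h,g)$. Thus $h$ is the odds of disease among verified individuals. A mechanism reproduces the observed distribution if and only if

$$g=a(S)+h\,b(S)\quad\text{on }\mathcal W,\tag{2}$$

and we then call it *compatible*. This is the binary form of the identity used by Morikawa and Kim (2021). A compatible mechanism determines

$$m(w)=P(Y=1\mid w)=\frac{h\{1+b(S)\}}{1+h+g}.\tag{3}$$

It therefore determines the ROC curve, through

$$L_1(x)=E\{I(X\le x)m(W)\},\qquad L_0(x)=E[I(X\le x)\{1-m(W)\}],\qquad F_y=L_y/L_y(1).$$

### 2.2 Identifiability without a disease model

Conditions C1 and C2 in the Appendix concern only the observed distribution. Condition C2 asks that $\eta$ vary in two dimensions, and that no single variable be indispensable for this. It involves a reference point $w^*$. It holds, for instance, if three of the vectors $\partial_j\eta$ are pairwise linearly independent throughout $\mathcal W$.

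Call $\eta$ a *two-score map* if $\eta=N(S,U)$ near $w^*$, for additive $C^2$ functions $S,U$ and a $C^2$ diffeomorphism $N$ between open subsets of the plane. Call $N$ *projective* if its two components are ratios of affine functions with a common denominator.

**Theorem 1.** *Suppose that model (1) and Conditions C1 and C2 hold.*

*(a) If two distinct mechanisms with scores $S$ and $U$ are compatible, then $\eta=N(S,U)$ is a two-score map. Hence the mechanism, the ROC curve and the AUC are identifiable whenever $\eta$ is not a two-score map.*

*(b) At most three mechanisms are compatible, unless the map $N$ in (a) is projective.*

*(c) For every $d\ge3$, some distribution satisfying C1 and C2 has exactly three compatible mechanisms.*

The two-score form can be excluded from the observed distribution. Let $\Delta_{ij}=\det(\partial_i\eta,\partial_j\eta)$, and suppose that $\Delta_{13}(w^*)\ne0$. For a two-score map, the chain rule shows that near $w^*$ the ratio $\Delta_{23}/\Delta_{13}$ is a function free of $w_1$ times a function free of $w_2$.

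For example, let $d=3$, $S=w_1+w_2+w_3$ and $\log h=2w_2+4w_3+w_1w_2w_3$. For any smooth odds with $a',b'>0$, Condition C2 holds and

$$\Delta_{23}/\Delta_{13}=(2+w_1w_2-w_1w_3)/(4+w_1w_2-w_2w_3).$$

This ratio has no such factorization, so the ROC curve is identifiable.

### 2.3 Identifiability with an additive disease model

The usual disease models do produce two-score maps, so this case needs a finer result. Suppose that

$$h=H(T),\qquad T\text{ additive},\qquad S,T,H,a,b\in C^2,\qquad H',a',b'>0.\tag{4}$$

Competing mechanisms still range over the whole continuous class (1). Write $D=a'(S)+h\,b'(S)$. For a real number $\rho$, consider the identity

$$\rho\{a''(S)+H(T)b''(S)\}+2H'(T)b'(S)=D\,\frac{H''(T)}{H'(T)}\quad\text{on }\mathcal W.\tag{5}$$

**Theorem 2.** *Suppose that (1), (4) and Conditions C1 and C2 hold.*

*(a) Every other compatible mechanism has the form*

$$\Big(a(S)-\rho\,\frac{H(T)D}{H'(T)},\;\;b(S)+\rho\,\frac{D}{H'(T)}\Big)\tag{6}$$

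*for some $\rho\neq0$ satisfying (5).*

*(b) Identity (5) holds if and only if there is a polynomial $Q(z)=Q_0+Q_1z+Q_2z^2$ such that, on the ranges of $T$ and $S$,*

$$H'=Q(H),\qquad \rho a''=Q_1a'-2Q_0b',\qquad \rho b''=2Q_2a'-Q_1b'.\tag{7}$$

*In that case the two odds in (6) are functions of $S-\rho T$. They form a compatible mechanism whenever these functions are positive and strictly monotone in the same direction.*

Since $h$ is observed, the first equation in (7) concerns only the verified individuals. It says that $P=H/(1+H)$ has a derivative quadratic in $P$, so that $P''/P'$ is affine in $P$. This fails for the probit link, where $P''/P'=-t$, and for the complementary log-log link, where $P''/P'=1-e^t$. With either disease link, the mechanism is unique for all $a,b$ allowed in the theorem.

For the logistic disease link, $Q(z)=z$, and (7) becomes $\rho a''=a'$, $\rho b''=-b'$. The mechanism is then unique as soon as $a''b''\ge0$ at one point.

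For the models of Hu, Yu and Li we obtain a complete answer, including cases where C2 fails. Up to notation and a sign convention, those models are

$$h=e^{T},\quad T=\mu_0+\mu^Tw,\qquad a(S)=e^S,\quad b(S)=e^{S+\beta},\quad S=\psi_0+\psi^Tw.\tag{8}$$

**Theorem 3.** *Suppose that (8) and Condition C1 hold, with every entry of $\psi$ nonzero. The true mechanism is the only compatible mechanism in class (1) if and only if $\mu$ is not a multiple of $\psi$ and has at least two nonzero entries. Otherwise infinitely many mechanisms are compatible.*

In particular, if only the biomarker predicts disease among verified individuals, the parametric identification of $\beta$ does rest on functional form.

### 2.4 Estimation of model parameters

We now drop (4). Let $\theta=(h,a,b,s_1,\dots,s_d)$, with true value $\theta_0$. Fix an integer $k$ and a constant $M$. Let $\Theta$ consist of those $\theta$ for which

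- every component has Sobolev $W^{k,\infty}$ norm at most $M$;
- $h,a,b,a',b'$ and all $|s_j'|$ are at least $1/M$;
- $\min s_j=0$ for each $j$, and $\sum_j\max s_j=1$.

The last requirement is a normalization that makes $S$ range over $[0,1]$. Define $q_\theta$ and $m_\theta$ through (2) and (3), and let $\mathbf e=(R(1-Y),RY,1-R)^T$.

Given $n$ independent observations, use the first $n_0=\lceil n/\log n\rceil$ to compute

$$\hat\theta=\arg\max_{\theta\in\Theta}\sum_{i\le n_0}\mathbf e_i^T\log q_\theta(W_i).$$

Let $\mathbb P_n$ denote the average over the remaining observations. We use them for one penalized scoring step.

Let $\mathcal H$ be the Hilbert space of directions $v=(v_h,v_a,v_b,v_1,\dots,v_d)$, with $v_h\in W^{\lfloor d/2\rfloor+1,2}(\mathcal W)$ and the other components in $W^{2,2}[0,1]$, that preserve the normalization. That is, $v_j(\arg\min\hat s_j)=0$ for each $j$, and $\sum_jv_j(\arg\max\hat s_j)=0$. Put $v_S=\sum_jv_j(w_j)$.

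The derivatives of $h$, $a(S)$ and $b(S)$ in direction $v$ are

$$v_h,\qquad v_a(S)+a'(S)v_S,\qquad v_b(S)+b'(S)v_S .$$

The chain rule then gives the derivatives $\dot q_\theta[v]$ and $\dot m_\theta[v]$. Define

$$J_\theta v=\operatorname{diag}(q_\theta)^{-1/2}\dot q_\theta[v],\qquad \xi_\theta=\operatorname{diag}(q_\theta)^{-1/2}(\mathbf e-q_\theta),$$

$$\hat v=\arg\min_{v\in\mathcal H}\big\{\mathbb P_n|\xi_{\hat\theta}-J_{\hat\theta}v|^2+\lambda\|v\|_{\mathcal H}^2\big\},\qquad\lambda=n^{-1/2}\log n .$$

This step is a kernel ridge regression. It combines the classical one-step idea with the use of ridge regression for linear functionals, as in Hirshberg et al. (2019).

### 2.5 Estimation of ROC curve and AUC

Set $\tilde m=m_{\hat\theta}+\dot m_{\hat\theta}[\hat v]$, truncated to $[1/n,1-1/n]$. Let

$$\hat L_1(x)=\mathbb P_n\{I(X\le x)\tilde m\},\qquad \hat L_0(x)=\mathbb P_n\{I(X\le x)(1-\tilde m)\},\qquad \hat F_y=\hat L_y/\hat L_y(1).$$

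The estimators are

$$\widehat{ROC}(p)=1-\hat F_1\{\hat F_0^{-1}(1-p)\},\qquad\widehat{AUC}=\int_0^1\widehat{ROC}(p)\,dp .$$

## 3 Asymptotic properties

Condition C4 requires uniqueness of the mechanism and an infinitesimal version of that uniqueness. The next proposition gives two sufficient conditions.

**Proposition 1.** *Under (1), C1 and C2, with $a$ and $b$ differentiable, Condition C4 holds if $\eta$ is not a two-score map. It also holds if (4) is satisfied and no real $\rho$, including zero, solves (5).*

The second case includes the probit and complementary log-log disease links. It also includes (8) whenever $\mu$ and $\psi$ remain linearly independent after any one coordinate is deleted.

Write $J$, $\xi$ and $\dot m$ for the quantities at $\theta_0$, with $\mathcal H$ defined by the true $s_j$. The likelihood score in direction $v$ is $\xi^TJv$. Let $\mathcal T$ be the $L^2$ closure of these likelihood scores. Efficiency refers to the tangent space spanned by $\mathcal T$ and the mean-zero functions of $W$.

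We show that for each $x$ there is a unique $\varphi_x\in\mathcal T$ such that

$$E\{I(X\le x)\dot m[v]\}=E(\varphi_x\,\xi^TJv)\qquad\text{for all }v\in\mathcal H.\tag{9}$$

Define

$$\Psi_1(x)=\frac{m(W)\{I(X\le x)-F_1(x)\}+\varphi_x-F_1(x)\varphi_1}{L_1(1)},$$

$$\Psi_0(x)=\frac{\{1-m(W)\}\{I(X\le x)-F_0(x)\}-\varphi_x+F_0(x)\varphi_1}{L_0(1)}.$$

Let $f_y=F_y'$ and $x_p=F_0^{-1}(1-p)$.

**Theorem 4.** *Suppose that model (1) and Conditions C1–C4 hold. As $n\to\infty$:*

*(a) For each $p\in(0,1)$,*

$$\widehat{ROC}(p)-ROC(p)=\mathbb P_n\Big\{\frac{f_1(x_p)}{f_0(x_p)}\Psi_0(x_p)-\Psi_1(x_p)\Big\}+o_p(n^{-1/2}).$$

*(b) $\sqrt n(\widehat{ROC}-ROC)$ converges weakly in $\ell^\infty(0,1)$ to a tight centred Gaussian process $\mathbb G$. Moreover, $\sqrt n(\widehat{AUC}-AUC)$ converges in distribution to the normal variable $\int_0^1\mathbb G(p)\,dp$.*

*(c) Both estimators are semiparametrically efficient.*

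When the limiting variances are positive, subsampling (Politis and Romano, 1994) therefore gives asymptotically valid confidence intervals for $ROC(p)$ and the AUC.

## 4 Conclusion

With three or more continuous variables, and under the stated conditions, additivity of verification on an unknown scale can replace the instrument and both parametric models. It bounds the number of compatible mechanisms and permits efficient root-$n$ estimation.

Some limitations remain.

- Data can refute model (1) but cannot confirm it, since an unrestricted MAR mechanism always fits (Molenberghs et al., 2008).
- Discrete covariates can be handled by stratification, but they do not count towards $d$.
- The non-uniqueness statements concern the mechanism, or equivalently $m$. For a particular law of $W$, two mechanisms might give the same ROC curve.
- Theorem 4 concerns a fixed distribution, and its smoothness requirement is not optimized.

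Computation of the initial estimator and finite-sample performance are left for future work.

## Appendix: Regularity conditions

Let $\mathcal A$ be the space of square-integrable additive functions that agree almost everywhere with a Borel function of $\eta$.

**C1.** $W$ has a continuous positive density on $\mathcal W=[0,1]^d$, with $d\geq3$. The components of $q$ are positive and $C^2$ on $\mathcal W$.

**C2.** (i) The set $\mathcal O$ of interior points where the Jacobian of $\eta$ has rank two is connected and dense in $\mathcal W$. (ii) There is an interior point $w^*$ with the following property. For each $j$, the vectors $\{\partial_i\eta(w):i\ne j\}$ span $\mathbb R^2$ at every $w\in\mathcal W$ that differs from $w^*$ at most in coordinate $j$.

**C3.** $k\ge2d+8$, and $\theta_0\in\Theta$ satisfies the inequalities defining $\Theta$ strictly. The Jacobian of $\eta$ has rank two at the two vertices where $S=0$ and $S=1$.

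**C4.** (i) Only one mechanism is compatible. (ii) If $U\in\mathcal A$ and $\{a'(S)+hb'(S)\}U=A_1(S)+hA_2(S)$ almost everywhere for some Borel functions $A_1,A_2$, then $U$ is affine in $S$.

## Supplementary material

Throughout, $\|\cdot\|$ is the Lebesgue $L^2$ norm. On $\mathcal W$ it is equivalent to the $L^2$ norm under the law of $W$. Constants implicit in $\lesssim$ may depend on the true distribution, $k$ and $M$.

### S1 Two lemmas

Let $\nu(v)$ be the $L^2$ distance from $v$ to the square-integrable functions of $\eta$.

**Lemma 1.** *Assume C1 and C2.*

*(i) Every $U\in\mathcal A$ has a $C^2$ version and is determined up to a constant by $\nabla U(w^*)$. Moreover, $\dim\mathcal A\le3$.*

*(ii) For every additive $v\in L^2$, $\operatorname{dist}(v,\mathcal A)\lesssim\nu(v)$.*

*Proof.* Let $B$ be a $W^{1,2}$ vector field that vanishes on the boundary and satisfies $B\cdot\nabla h=B\cdot\nabla g=0$. Then

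$$\int\Phi(\eta)\operatorname{div}B=0\qquad\text{whenever }\Phi(\eta)\in L^2.\tag{S1}$$

For smooth $\Phi$ this is integration by parts. The general case follows by $L^2$ approximation.

Fix $j$, and let $E_j$ be the Jacobian of $\eta$ without column $j$. By C2(ii), it has rank two in a tube around the $j$th coordinate segment through $w^*$. In this tube, let $c^j$ be the vector field with $j$th component 1 and remaining components $-E_j^T(E_jE_j^T)^{-1}\partial_j\eta$. It is $C^1$ and orthogonal to $\nabla h$ and $\nabla g$.

Take a smooth probability density $\omega(w_{-j})$ supported close enough to $w^*_{-j}$. For $\chi\in W^{1,2}[0,1]$ vanishing at both endpoints, put $B=\chi(w_j)\,\omega\,c^j$. For $v=\sum_lv_l(w_l)$, integrating out total derivatives gives

$$\int v\operatorname{div}B=\int_0^1(v_j\chi'+\chi K_jv)\,dw_j,\qquad K_jv(w_j)=\sum_{l\ne j}\int v_l\,\partial_l(\omega c^j_l)\,dw_{-j}.$$

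By (S1), the left side is $O(\nu(v)\|\chi'\|)$. Since $\chi'$ ranges over all mean-zero functions in $L^2$, the function $v_j-\int_0^{w_j}K_jv$ is within $O(\nu(v))$ of a constant.

Define $Kv=\sum_j\int_0^{w_j}K_jv$ on the Hilbert space of additive functions modulo constants. We have shown that $\|(I-K)v\|\lesssim\nu(v)$ in this space. Each $K_jv$ is continuous, with supremum norm $O(\|v\|)$. Hence $K$ is compact by the Arzelà–Ascoli theorem.

It follows that $I-K$ has closed range and a finite-dimensional kernel $\mathcal K$, which consists of $C^1$ functions. Thus $\operatorname{dist}(v,\mathcal K)\lesssim\nu(v)$, and in particular $\mathcal A\subset\mathcal K$. On the finite-dimensional space $\mathcal K$, the seminorm $\nu$ has null space $\mathcal A$. This proves (ii).

Now let $U=\sum_ju_j\in\mathcal A$. It is $C^1$, so (S1) gives $\int B\cdot\nabla U=0$. At a point of $\mathcal O$, any vector orthogonal to $\nabla h$ and $\nabla g$ extends locally to a $C^1$ field with the same property. Multiplying this field by bump functions shows that $\nabla U\in\operatorname{span}(\nabla h,\nabla g)$ on $\mathcal O$. On the $j$th coordinate segment we therefore have

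$$u_j'(w_j)=-\sum_{l\ne j}c^j_l(w_j,w^*_{-j})\,u_l'(w_l^*).$$

So $U$ is $C^2$ and is determined up to a constant by $\nabla U(w^*)$, which lies in a fixed plane. ∎

The score of every compatible mechanism lies in $\mathcal A$. Indeed, the right side of (2) is continuous and strictly increasing in $S$, so (2) expresses $S$ as a continuous function of $\eta$.

**Lemma 2.** *Assume C1 and that $\mathcal O$ is dense. The score of a compatible mechanism is not constant on any nonempty open set. If one compatible mechanism has a $C^1$ score $S$, and another has a score affine in $S$, then the mechanisms coincide.*

*Proof.* If a score were constant on an open set, (2) would place the image of that set under $\eta$ in a line. This contradicts the density of $\mathcal O$.

It follows that the points of $\mathcal O$ with $\nabla S\ne0$ are dense. At such a point, $h$ is not constant on the local level hypersurface of $S$. Otherwise $g$ would also be constant there, and the rank would be at most one.

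Write the second mechanism as $(\tilde a(S),\tilde b(S))$. On that hypersurface, $(a-\tilde a)(S)+h(b-\tilde b)(S)=0$ holds for two values of $h$, so both differences vanish. Continuity completes the proof. ∎

### S2 Proof of Theorem 1

(a) By Lemmas 1 and 2, $S$ and $U$ are $C^2$, and $1,S,U$ form a basis of $\mathcal A$. Hence $\nabla S(w^*)$ and $\nabla U(w^*)$ are independent. Since $\eta$ is a submersion at $w^*$, the pair $(S,U)$ is locally a $C^2$ function of $\eta$ with invertible derivative. Let $N$ be its local inverse, defined on a disc.

(b) Every compatible mechanism has score $\alpha_0+\alpha S+\gamma U$ with $(\alpha,\gamma)\neq0$. By Lemma 2, distinct mechanisms give non-proportional vectors $e=(\gamma,-\alpha)$. By (2), $N$ maps each segment with direction $e$ into a straight line. Therefore

$$\det(\partial_eN,\partial_e^2N)=0$$

throughout the disc.

At each point, this determinant is a homogeneous cubic polynomial in $e$. If four mechanisms are compatible, the cubic has four root directions and vanishes identically. The image of every segment is then a regular curve of zero curvature, so it lies in a line.

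The local fundamental theorem of projective geometry states that a continuous injection of a connected open planar set that maps collinear points to collinear points is projective (see Shiffman, 1995). Hence $N$ is projective. The cubic condition for straightness used here is classical in web geometry (Blaschke and Bol, 1938).

(c) For small $\epsilon>0$, put

$$S=\log(5/2)+\epsilon\sum_jw_j,\qquad U=\epsilon\sum_jjw_j,\qquad\Delta=e^S-e^U-1\in(0,1),$$

and let $h=1/\Delta-1$ and $g=e^S/\Delta$. Then

$$e^S=\frac{g}{1+h},\qquad e^U=\frac{g-h-2}{1+h}.$$

So $(S,U)\mapsto\eta$ is a diffeomorphism onto its image and is not projective. The vectors $(1,j)$ are pairwise independent, so C2 holds. Substitution in (2) shows that the three distinct pairs

$$(e^S,e^S),\qquad(2+e^U,1+e^U),\qquad\Big(\frac2{1-e^{U-S}},\frac1{1-e^{U-S}}\Big)$$

are compatible, with scores $S$, $U$ and $U-S$. By (b), there are no others. ∎

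### S3 Proofs of Theorem 2 and Proposition 1

Let $\Omega$ be the image of $\mathcal O$ under $(S,T)$. Since $\eta$ is a smooth function of $(S,T)$, the map $(S,T)$ is a submersion on $\mathcal O$. Thus $\Omega$ is open and connected. Lemma 1 gives $\mathcal A=\operatorname{span}(1,S,T)$.

*Proof of Theorem 2.* (a) A compatible mechanism $(\tilde a,\tilde b)$ has score $\alpha_0+\alpha S+\gamma T$ and satisfies

$$a(s)+H(t)b(s)=\tilde a+H(t)\tilde b\quad\text{on }\Omega .$$

The left side is strictly increasing in $s$, so $\alpha\ne0$. With $\rho=-\gamma/\alpha$, both $\tilde a$ and $\tilde b$ are constant in the direction $(\rho,1)$. Differentiating in that direction gives $\rho D+H'b=H'\tilde b$, which yields (6).

If the mechanism differs from the true one, then $\rho\neq0$. Differentiating the formula for $\tilde b$ gives

$$0=(\rho\partial_s+\partial_t)\Big(b+\frac{\rho D}{H'}\Big)=\frac{\rho}{H'}\Big\{\rho(a''+Hb'')+2H'b'-D\frac{H''}{H'}\Big\}.\tag{S2}$$

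Thus (5) and (6) hold on $\mathcal O$, and on $\mathcal W$ by continuity.

(b) Assume (5). Work on a rectangle in $\Omega$, fix $s$, and regard $y=H'$ as a function of $z=H$. With $D=a'+zb'$, identity (5) reads

$$\frac{d}{dz}\Big(\frac y{D^2}\Big)=\frac{\rho(a''+zb'')}{D^3}.$$

Since $b'>0$, the right side is a linear combination of $D^{-2}$ and $D^{-3}$. Integration shows that $y=Q(z)$ for a polynomial $Q$ of degree at most two. These polynomials agree on overlapping rectangles, so one $Q$ serves all of $\Omega$.

Substitute $H'=Q(H)$ and $H''/H'=Q'(H)$ in (5), and compare the coefficients of $1$ and $H$. This gives (7), which extends to the full ranges by continuity.

Conversely, (7) implies (5) for all $(s,t)$ in the product of the two ranges. On this rectangle, (S2) shows that the second component $\tilde b$ of (6) is constant in direction $(\rho,1)$. The first component equals $a+Hb-H\tilde b$, and its derivative in that direction is $\rho D+H'b-H'\tilde b=0$. Both components are therefore functions of $s-\rho t$, and they satisfy (2). ∎

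*Proof of Proposition 1.* If $\dim\mathcal A=3$, the proof of Theorem 1(a) shows that $\eta$ is a two-score map. So in the first case $\mathcal A=\operatorname{span}(1,S)$, and C4 follows from Lemma 2.

In the second case, Theorem 2 gives C4(i). If C4(ii) failed, then $t\{a'(s)+H(t)b'(s)\}=A_1(s)+H(t)A_2(s)$ almost everywhere on $\Omega$, for some $A_1,A_2$. For almost every $s$, continuity extends this to all $t$ in the section of $\Omega$. Differentiate in $t$, divide by $H'$, and differentiate again. The result is $2b'=DH''/(H')^2$. By continuity, (5) holds with $\rho=0$, a contradiction. ∎

### S4 Proof of Theorem 3

*Necessity.* For any $\tilde\beta$, let

$$U=S+\log(1+e^{\beta+T})-\log(1+e^{\tilde\beta+T}).$$

The odds $(e^U,e^{U+\tilde\beta})$ satisfy (2), and they differ for different $\tilde\beta$. If $\mu$ has at most one nonzero entry, then $U$ is additive. If $\mu$ is a multiple of $\psi$, then $U$ is a strictly increasing function of $S$ for all $\tilde\beta$ near $\beta$. In either case infinitely many of these mechanisms belong to class (1).

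*Sufficiency.* Suppose first that, after deleting any one coordinate, the ratios $\mu_j/\psi_j$ are not all equal. Then C2 holds, and Theorem 2 gives uniqueness because $a''b''>0$.

Otherwise all ratios but one, say the last, equal a common value $\kappa$. The hypotheses give $\kappa\ne0$ and $\kappa'=\mu_d/\psi_d\neq\kappa$. Put $z_1=\sum_{j<d}\psi_jw_j$ and $z_2=\psi_dw_d$.

A compatible score $U=\sum_ju_j$ is a function of $\eta$, and hence of $(z_1,z_2)$. For distinct $i,j<d$ it follows that $u_i'(w_i)/\psi_i=u_j'(w_j)/\psi_j$ in the sense of distributions. Both sides must be constant. Thus $U=\alpha z_1+f(z_2)$ with $f$ continuous, and

$$\tilde a(U)+e^T\tilde b(U)=e^S+e^{\beta+S+T}.\tag{S3}$$

If $\alpha=0$, fixing $z_2$ and comparing exponentials in $z_1$ gives $\{0,\kappa\}=\{1,1+\kappa\}$, which is impossible. We may therefore use the coordinates $u=U/\alpha$ and $z_2$. In them,

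$$S=u+\sigma(z_2),\qquad T=\kappa u+\tau(z_2),\qquad\tau-\kappa\sigma=(\kappa'-\kappa)z_2+\text{constant},$$

with $\sigma$ and $\tau$ continuous.

On a small rectangle, evaluate (S3) at two values of $u$. As $\kappa\ne0$, the two equations express $e^\sigma$ and $e^{\sigma+\tau}$ as affine functions of $y=e^\tau$. If $\tau$ were constant, $\sigma$ would be constant too, contradicting the last display. So $y$ takes infinitely many values. Writing $e^\sigma=c_0+c_1y$, the requirement that $y(c_0+c_1y)$ be affine forces $c_1=0$.

Hence $\sigma$ is locally constant, and therefore constant. Thus $U$ is affine in $S$, and Lemma 2 applies. ∎

### S5 Stability of the inverse problem

Let $\|v\|_I^2=E|Jv|^2$ be the Fisher norm, and put $r(s)=\min(s,1-s)$.

**Lemma 3.** *Under C1–C4, the following hold for $v\in\mathcal H$.*

*(i) $\|r(S)\,\dot m[v]\|\lesssim\|v\|_I$.*

*(ii) If all components of $v$ have $W^{k,\infty}$ norm at most $2M$, then $\|v\|_{\mathcal H}\lesssim\|v\|_I^{5/8}$.*

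*Proof. Step 1.* We first show that

$$\|A_1(S)+hA_2(S)\|^2\gtrsim\int_0^1r^{d+1}(A_1^2+A_2^2).\tag{S4}$$

Use the coordinates $z_j=s_j(w_j)$ and the uniform law on the resulting box. This changes norms only by bounded factors. The density of $S=\sum_jz_j$ is then of order $r^{d-1}$.

The function $\operatorname{var}(h\mid S=s)$ is continuous on $(0,1)$. It is also positive. Otherwise $\eta$ would be constant on the slice $\{S=s\}$, so $\mathcal O$ would miss this slice and could not be both connected and dense.

For small $s$, the slice consists of the points $z=sy$ with $y$ in the unit simplex. As $s\to0$, $\{h(sy)-h(0)\}/s\to\nabla_zh(0)\cdot y$ uniformly. This limit is not constant on the simplex, by the rank condition in C3. The same argument applies at the opposite vertex. Hence $\operatorname{var}(h\mid S=s)\gtrsim r(s)^2$. Since $h$ is bounded, conditioning on $S$ gives (S4).

In particular, the space $\mathcal S$ of square-integrable functions of the form $A_1(S)+hA_2(S)$ is closed.

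*Step 2.* Put $\varepsilon=\|v\|_I$. The map between $q$ and $\eta$ is smooth with smooth inverse, so

$$\|v_h\|+\|v_a(S)+hv_b(S)+Dv_S\|\lesssim\varepsilon .$$

Here $D=a'(S)+hb'(S)$ is a function of $\eta$, bounded above and away from zero. Dividing by $D$ gives $\nu(v_S)\lesssim\varepsilon$. By Lemma 1(ii), some $U\in\mathcal A$ satisfies $\|v_S-U\|\lesssim\varepsilon$, and hence $\operatorname{dist}(DU,\mathcal S)\lesssim\varepsilon$.

The map $U\mapsto\operatorname{dist}(DU,\mathcal S)$ is a seminorm on the finite-dimensional space $\mathcal A$. By C4(ii), its null space is $\operatorname{span}(1,S)$. So there are constants $\alpha_0,\alpha_1$ such that $\bar v_S=v_S-\alpha_0-\alpha_1S$ has norm $O(\varepsilon)$.

Set $\bar v_a(s)=v_a(s)+(\alpha_0+\alpha_1s)a'(s)$, and define $\bar v_b$ likewise. Then $\|\bar v_a(S)+h\bar v_b(S)\|\lesssim\varepsilon$, and (S4) yields

$$\|v_h\|^2+\|\bar v_S\|^2+\int_0^1r^{d+1}(\bar v_a^2+\bar v_b^2)\lesssim\varepsilon^2.\tag{S5}$$

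By (3), $|\dot m[v]|\lesssim|v_h|+|\bar v_S|+|\bar v_a(S)|+|\bar v_b(S)|$. Together with the order of the density of $S$, this proves (i).

*Step 3.* For (ii) we may assume $\varepsilon\le1$. Let $f$ be bounded in $W^{k-1,\infty}[0,1]$, with $\int r^{d+1}f^2\lesssim\varepsilon^2$.

On any subinterval of length $t$, approximate $f$ by a Taylor polynomial of degree $k-2$. The error in the $i$th derivative is $O(t^{k-1-i})$. On the middle half of the interval, $r\ge t/4$. Equivalence of norms on polynomials therefore gives

$$\|f\|_{C^2}\lesssim t^{-2}\{\varepsilon t^{-(d+2)/2}+t^{k-1}\}.$$

Taking $t=\varepsilon^{1/(k+d/2)}$ and using $k\ge2d+8$, we obtain $\|f\|_{C^2}\lesssim\varepsilon^{(2k-6)/(2k+d)}\le\varepsilon^{5/8}$.

Under the hypothesis of (ii), $\alpha_0$ and $\alpha_1$ are bounded. By (S5), the last bound thus applies to $\bar v_a$, $\bar v_b$ and the centred univariate components of $\bar v_S$. The mean of $\bar v_S$ is $O(\varepsilon)$.

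Since $v_S$ vanishes at the vertices where $S=0$ and $S=1$, we get $|\alpha_0|+|\alpha_1|\lesssim\varepsilon^{5/8}$. Each $v_j$ vanishes at an endpoint, so $v_a$, $v_b$ and all $v_j$ are $O(\varepsilon^{5/8})$ in $C^2$.

Finally, Sobolev interpolation bounds the $W^{\lfloor d/2\rfloor+1,2}$ norm of $v_h$ by a multiple of $\varepsilon^{1-(\lfloor d/2\rfloor+1)/k}\le\varepsilon^{5/8}$. ∎

Let $\ell_x(v)=E\{I(X\le x)\dot m[v]\}$. Because $d\ge3$, we have $E\,r(S)^{-5/2}<\infty$. For $x'<x$, Lemma 3(i) and Hölder's inequality give

$$|\ell_x(v)-\ell_{x'}(v)|\lesssim\|v\|_I\,[E\{I(x'<X\le x)r(S)^{-2}\}]^{1/2}\lesssim|x-x'|^{1/10}\|v\|_I.\tag{S6}$$

As $\ell_0=0$, the Riesz theorem provides a unique $\zeta_x$ in the $L^2$ closure of $J\mathcal H$ with $\ell_x(v)=E(\zeta_x^TJv)$. The map $Jv\mapsto\xi^TJv$ is an isometry. Hence $\varphi_x=\xi^T\zeta_x$ is the unique solution of (9) in $\mathcal T$.

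### S6 Proof of Theorem 4

*Step 1: the initial estimator.* The class $\{q_\theta:\theta\in\Theta\}$ is bounded away from zero and has supremum-norm entropy $O(\epsilon^{-d/k})$, with $d/k<2$. The rate theorem for maximum likelihood (van de Geer, 2000, Theorem 7.4) then gives

$$\|q_{\hat\theta}-q\|=O_p\big(n_0^{-k/(2k+d)}\big).$$

Suppose that $q_\theta=q$ for some $\theta\in\Theta$. By C4(i), $\theta$ has the true mechanism. The gradient of its score at $w^*$ is thus a positive multiple of $\nabla S(w^*)$. Lemma 1(i) and the normalization give $\theta=\theta_0$.

Since $\Theta$ is compact in $C^{k-1}$, $\hat\theta$ is consistent in that norm. With probability tending to one, each $\hat s_j$ is therefore monotone in the correct direction, and $\delta=\theta_0-\hat\theta\in\mathcal H$. We work on this event and write $\hat J=J_{\hat\theta}$.

The norm of $\mathcal H$ dominates the supremum norm of $v_h$ and the $C^1$ norms of the other components. Hence $Jv$, $\hat Jv$, $\dot m[v]$ and $\dot m_{\hat\theta}[v]$ are $O(\|v\|_{\mathcal H})$ uniformly in $w$. Taylor expansion gives, again uniformly,

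$$|q-q_{\hat\theta}-\dot q_{\hat\theta}[\delta]|+|m-m_{\hat\theta}-\dot m_{\hat\theta}[\delta]|\lesssim\|\delta\|_{\mathcal H}^2,\tag{S7}$$

$$|\hat Jv-Jv|+|\dot m_{\hat\theta}[v]-\dot m[v]|\lesssim\|\delta\|_{\mathcal H}\|v\|_{\mathcal H}.\tag{S8}$$

Lemma 3(ii) now yields $\|\delta\|_{\mathcal H}\lesssim\|q_{\hat\theta}-q\|^{5/8}+\|\delta\|_{\mathcal H}^{5/4}$. Consistency lets us absorb the last term. Since $k/(2k+d)>2/5$, there is $c\in(0,1/12)$ such that

$$\|\delta\|_{\mathcal H}=O_p(n^{-1/4-c}).\tag{S9}$$

*Step 2: the empirical operators.* Define self-adjoint operators on $\mathcal H$ by

$$\langle v,Gv\rangle=\|v\|_I^2+\lambda\|v\|_{\mathcal H}^2=:\|v\|_\lambda^2,\qquad\langle v,\hat Gv\rangle=\mathbb P_n|\hat Jv|^2+\lambda\|v\|_{\mathcal H}^2 .$$

Identify linear functionals with their representers in $\mathcal H$, and let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\lambda$.

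The form $\mathbb P_n|Jv|^2$ corresponds to an average of independent, uniformly bounded operators of rank at most three. Its Hilbert–Schmidt distance from its mean is therefore $O_p(n^{-1/2})=o_p(\lambda)$. By (S8) and (S9), $\sup_w|\hat Jv-Jv|\le O_p(n^{-c})\|v\|_\lambda$. Consequently,

$$\|G^{-1/2}\hat GG^{-1/2}-I\|_{\rm op}=o_p(1).\tag{S10}$$

Let $\hat\ell_x(v)=\mathbb P_n\{I(X\le x)\dot m_{\hat\theta}[v]\}$. The centred functional $v\mapsto(\mathbb P_n-E)\{I(X\le x)\dot m[v]\}$ has expected squared norm $O(1/n)$ in $\mathcal H$. Its maximum norm over a uniform grid of $\lceil n^{1/3}\rceil$ points is thus $O_p(n^{-1/3})$.

Between grid points, it changes by at most a constant times the empirical and true cell probabilities, which are uniformly $O_p(n^{-1/3})$. Using (S8), (S9) and (S6), we conclude that

$$\sup_x\|\hat\ell_x-\ell_x\|_*=O_p(n^{-c}),\qquad\|\ell_x-\ell_{x'}\|_*\lesssim|x-x'|^{1/10}.\tag{S11}$$

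*Step 3: linearization.* Put $\tilde\xi=\operatorname{diag}(q_{\hat\theta})^{-1/2}(\mathbf e-q)$. By (S7), $\xi_{\hat\theta}=\tilde\xi+\hat J\delta+O(\|\delta\|_{\mathcal H}^2)$. Let $Z\in\mathcal H$ represent $v\mapsto\mathbb P_n(\tilde\xi^T\hat Jv)$. The normal equations give $\hat v-\delta=\hat G^{-1}Z+\Gamma$, where

$$|\langle\hat G\Gamma,v\rangle|\lesssim\lambda|\langle\delta,v\rangle|+\|\delta\|_{\mathcal H}^2(\mathbb P_n|\hat Jv|^2)^{1/2}.$$

By (S9) and (S10),

$$\|\Gamma\|_\lambda=O_p\big(\lambda^{1/2}\|\delta\|_{\mathcal H}+\|\delta\|_{\mathcal H}^2\big)=o_p(n^{-1/2}).$$

Let $\mathcal F$ be generated by the initial subsample and all the $W_i$. Given $\mathcal F$, the $\tilde\xi_i$ with $i>n_0$ are independent, centred and bounded. So $\|Z\|_{\mathcal H}=O_p(n^{-1/2})=o_p(\lambda)$, and $\|\hat v\|_{\mathcal H}=o_p(1)$. The truncation of $\tilde m$ is therefore inactive with probability tending to one. By (S7) and (S11), uniformly in $x$,

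$$\mathbb P_n\{I(X\le x)(\tilde m-m)\}=\hat\ell_x(\hat G^{-1}Z)+o_p(n^{-1/2}).\tag{S12}$$

*Step 4: tightness.* For any $\mathcal F$-measurable functional $\ell$,

$$\sqrt n\,\ell(\hat G^{-1}Z)=\sqrt n\,\mathbb P_n\{\tilde\xi^T\hat J(\hat G^{-1}\ell)\}.$$

Work on the $\mathcal F$-measurable event that the norm in (S10) is at most $1/2$. By Hoeffding's lemma, this variable is conditionally sub-Gaussian. Its variance proxy is at most a constant times

$$\mathbb P_n|\hat J\hat G^{-1}\ell|^2\le\langle\ell,\hat G^{-1}\ell\rangle\le2\|\ell\|_*^2 .$$

By (S11) and Dudley's entropy bound, $x\mapsto\sqrt n\,\ell_x(\hat G^{-1}Z)$ is asymptotically uniformly equicontinuous. The sub-Gaussian maximal inequality also gives

$$\max_{x\in\{0,X_{n_0+1},\dots,X_n\}}\sqrt n\,|(\hat\ell_x-\ell_x)(\hat G^{-1}Z)|=O_p(n^{-c}\sqrt{\log n}).$$

The functional $\hat\ell_x$ is constant between consecutive sample values, and the largest gap between them tends to zero. So $\hat\ell_x$ may be replaced by $\ell_x$ in (S12), uniformly in $x$.

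*Step 5: the influence function.* Fix $x$. By (S10) and (S11),

$$\|G^{-1}\ell_x\|_\lambda=O(1),\qquad\|\hat G^{-1}\ell_x-G^{-1}\ell_x\|_\lambda=o_p(1).$$

By Step 2, $\mathbb P_n|\hat J\hat G^{-1}\ell_x-JG^{-1}\ell_x|^2=o_p(1)$. Since $q_{\hat\theta}\to q$ uniformly, a conditional variance calculation gives

$$\ell_x(\hat G^{-1}Z)=\mathbb P_n(\xi^TJG^{-1}\ell_x)+o_p(n^{-1/2}).$$

Regard $J$ as an operator from $\mathcal H$ into $L^2$ of the law of $W$. Then $JG^{-1}\ell_x=J(J^*J+\lambda)^{-1}J^*\zeta_x$. Because $\zeta_x$ lies in the closure of the range of $J$, the spectral theorem shows that this converges to $\zeta_x$ in $L^2$. Therefore

$$\hat L_1(x)=\mathbb P_n\{I(X\le x)m+\varphi_x\}+o_p(n^{-1/2}),$$

$$\hat L_0(x)=\mathbb P_n\{I(X\le x)(1-m)-\varphi_x\}+o_p(n^{-1/2}).$$

The classes $\{I(X\le x)m\}$ and $\{I(X\le x)\}$ are Donsker. Together with Step 4, this shows that $\sqrt n(\hat L_0-L_0,\hat L_1-L_1)$ converges weakly to a centred Gaussian process with continuous paths.

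*Step 6: efficiency and the ROC curve.* Polynomial directions are dense in $\mathcal H$. For such $v$, C3 gives $\theta_0+tv\in\Theta$ for all small $|t|$. These paths, together with bounded continuous tilts of the density of $W$, generate the tangent space of Section 3.

By (9) and (S6), $(L_0,L_1)$ is pathwise differentiable in the supremum norm, and the influence functions in Step 5 are its gradients. They lie in the tangent space, so each $\hat L_y(x)$ is efficient. Coordinatewise efficiency and tightness imply efficiency of the process (van der Vaart, 1998, Lemma 25.23 and Theorem 25.48).

By C1, $F_0$ and $F_1$ have continuous positive densities on $[0,1]$. The map $(L_0,L_1)\mapsto ROC\in\ell^\infty(0,1)$ is therefore Hadamard differentiable, tangentially to continuous functions, by differentiability of the quantile map (van der Vaart, 1998, Lemma 21.4) and the chain rule. Its derivative, in terms of the increments $\dot F_y$, is

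$$\frac{f_1(x_p)}{f_0(x_p)}\dot F_0(x_p)-\dot F_1(x_p).$$

The AUC is a continuous linear functional of the ROC curve. The functional delta method gives (a) and (b). Hadamard differentiable maps preserve efficiency (van der Vaart, 1998, Theorem 25.47), which gives (c). ∎
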